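\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\begin{document}

\title{A Single-Letter Value for Adversarial Status Updating\\ in Large Heterogeneous Networks with Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station sends status updates to $N$ users, one user per time slot, and an adversary with a total budget $\alpha T$ jams them over $T$ slots. The users may have different channels and different nondecreasing Lipschitz age penalties. Both players may use history-dependent strategies. We assume diversity: each user can be reached with probability at least a fixed $\delta>0$, whatever the adversary does. We determine the value of this game, with ages normalized by $N$, as $T$ and then $N$ grow. It is the concave envelope, in the budget, of a one-slot max-min problem. An asymptotically optimal adversary uses two i.i.d.\ phases and observes nothing. The formula holds against oblivious adversaries with any finite action set, if the base station sees their past actions. It holds against fully adaptive adversaries with $e^{o(N)}$ actions, even if the base station sees only acknowledgments. This condition is sharp: for every $\kappa>0$, the formula fails for some adaptive adversary with at most $e^{\kappa N}$ actions. For the weighted average age, it is within a factor of $4$ for every $N$ and every finite action set.
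\end{abstract}

\section{Introduction}
Remote control and monitoring applications act on the most recent data they hold, so their performance depends on how old that data is. The \emph{age of information} \cite{kaul,survey} measures this as the time since the last delivered update. Age depends on the spacing of deliveries as well as on their number. A jammer can therefore do harm through its timing, and in particular by watching the system and attacking the users whose updates are due. A basic question is what age a network can guarantee against a jammer with a given budget.

Jamming games for a single link are studied in \cite{nguyen,xiao,garnaev}. Non-stationary channels are studied through competitive ratios in \cite{bbs} and through regret in \cite{wang}. Our starting point is the multi-user game of Banerjee and Ulukus \cite{bu-adv,bu-game}, in which the adversary may block $\alpha T$ out of $T$ slots. For identical users and stationary randomized schedulers, \cite{bu-game} shows that sub-carrier diversity leads to a Nash equilibrium in which the adversary jams in one burst. Among general schedulers, the equilibrium scheduler is optimal within a factor $2N_{sub}/(N_{sub}-1)$, where $N_{sub}$ is the number of sub-carriers \cite{bu-fresh}. The closest work on heterogeneous users is \cite{bue}, which allows user-dependent sub-carrier sets and several power levels. It proves a factor of $2$, optimality in a symmetric special case, and that stationary equilibria may fail to exist. Without an adversary, \cite{kadota,talak} give lower bounds and constant-factor policies, and \cite{maatouk,kriouile} prove asymptotic optimality of Whittle's index policy in certain networks with a fixed number of user classes. To our knowledge, the value of the adversarial game has not been determined for general heterogeneous networks.

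In this paper, we determine it for large networks with diversity. Consider the average age with weights $w_i\in[0,1]$ and no limit on transmit power. Let $y$ be a mixed action of the adversary, let $c(y)$ be its cost, and let $p_i(y)$ be the best success probability that user $i$ can obtain against it. Then the value of the game is
\begin{align}\label{eq:intro}
N\cdot\mathop{\rm cav}_{\alpha}\ \max_{y:\,c(y)\le\alpha}\ \frac12\bigg(\frac1N\sum_{i=1}^N\sqrt{\frac{w_i}{p_i(y)}}\bigg)^2+o(N),
\end{align}
where $\mathop{\rm cav}$ denotes the upper concave envelope. Theorem~\ref{th:value} proves this, together with its extension to Lipschitz age penalties and a transmit power limit, and gives an approximate Nash equilibrium. It covers oblivious adversaries whose past actions are observed, and adaptive adversaries with $e^{o(N)}$ actions. The users need not form classes. Thus, an adversary with subexponentially many actions gains nothing, to first order, from watching the network. Theorem~\ref{th:sharp} shows that this fails at every positive exponential rate. Theorem~\ref{th:sub} evaluates \eqref{eq:intro} for user-dependent sub-carrier sets, where the adversary should attack a densest group of sub-carriers.

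Our scheduler has two layers. The first chooses delivery rates. It combines the Frank--Wolfe scheduling rule analyzed in \cite{neely} with a minimax step, following Blackwell's approachability \cite{blackwell} and its use for global costs in \cite{evendar}. The second turns the rates into regularly spaced deliveries by means of virtual clocks, a device from packet scheduling \cite{zhang}. The main difficulty is that the adversary influences the speed of each clock and may try to make many users due at once. It makes order $N$ moves between two updates of a user, which is too many for a union bound over its histories. We design the first layer so that, with $e^{o(N)}$ actions, the cumulative effect of these moves can be approximately described by $o(N)$ bits. The error bounds are polynomial, but their exponents are large and have not been optimized.

\section{System Model and Problem Formulation}
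We write $\av{z_i}=\frac1N\sum_{i=1}^Nz_i$ for an average over the users.

\subsection{Communication Network Model}
In each slot, the base station stays idle or sends a fresh update to one user $i$ in a mode $a$ from a finite set. A mode may specify, for instance, a sub-carrier and a power level. The transmission uses power $d_i(a)\ge0$. The adversary chooses an action $b$ from a finite set $\cB$, and the update is delivered with probability $f_i(a,b)$. The age $v_i(t)$ starts at $v_i(1)=1$. We have $v_i(t+1)=1$ if user $i$ has a delivery in slot $t$, and $v_i(t+1)=v_i(t)+1$ otherwise.

An \emph{allocation} is a nonnegative array $x=(x_{ia})$. Its loads and rates are
\begin{align*}
\ell^0_i(x)=\sum_ax_{ia},\qquad \ell^1_i(x)=\sum_ad_i(a)x_{ia},\qquad r_i(x,b)=\sum_af_i(a,b)x_{ia}.
\end{align*}
The feasible allocations form the polytope $\cX=\{x:\av{\ell_i^0(x)}\le1,\ \av{\ell_i^1(x)}\le1\}$. To \emph{play} $x\in\cX$ is to draw $(i,a)$ with probability $x_{ia}/N$, and to stay idle with the remaining probability. The second constraint limits the mean power in each slot, as in \cite{bue}. It disappears when $d\equiv0$. A scheduling algorithm $\pi$ chooses an allocation in each slot, using its own randomness and the whole past. As in \cite{bu-fresh}, the past includes the earlier actions of the adversary.

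Action $b$ costs $c(b)\ge0$, and some action costs zero. The adversary has a budget $\alpha>0$ and must satisfy $\sum_{t=1}^Tc(b(t))\le\alpha T$ on every sample path. An \emph{oblivious} adversary draws its whole sequence of actions in advance. An \emph{adaptive} adversary chooses $b(t)$ knowing the whole past and the current allocation, but not the pair $(i,a)$ drawn from it. We denote these classes by $\Sigma_o\subseteq\Sigma_a$. For a distribution $y$ on $\cB$, we define $c(y)$ and $r_i(x,y)$ by averaging over $b$.

Throughout, we assume \emph{diversity}: there are $\delta\in(0,1]$ and an allocation $q$ such that
\begin{align}\label{eq:div}
\ell_i^0(q)\le1,\qquad \ell_i^1(q)\le1,\qquad r_i(q,b)\ge\delta\qquad\text{for all $i$ and $b$.}
\end{align}
That is, each user has an affordable random mode which no action can shut down. The model with diversity in \cite{bu-game} satisfies \eqref{eq:div} with $\delta=1-1/N_{sub}$. The model without diversity, whose age grows with $T$, does not.

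User $i$ has a penalty function $g_i$ on $[0,\infty)$ that is nondecreasing and $1$-Lipschitz, with $g_i(0)=0$. The payoff of an algorithm $\pi$ against an adversary $\sigma$ is
\begin{align*}
\Delta_T^{\pi,\sigma}=\frac1T\sum_{t=1}^T\E\av{g_i(v_i(t)/N)}.
\end{align*}
For $g_i(s)=s$, the quantity $N\Delta_T^{\pi,\sigma}$ is the average age of \cite{bu-game}. We define
\begin{align*}
\underline\Delta=\liminf_{T\to\infty}\sup_{\sigma\in\Sigma_o}\inf_\pi\Delta_T^{\pi,\sigma},\qquad
\overline\Delta_o=\limsup_{T\to\infty}\inf_\pi\sup_{\sigma\in\Sigma_o}\Delta_T^{\pi,\sigma},\qquad
\overline\Delta_a=\limsup_{T\to\infty}\inf_\pi\sup_{\sigma\in\Sigma_a}\Delta_T^{\pi,\sigma},
\end{align*}
so that $\underline\Delta\le\overline\Delta_o\le\overline\Delta_a$. A pair $(\pi,\sigma)$ is a \emph{$\beta$-Nash equilibrium} if neither player can gain more than $\beta$ by deviating.

\subsection{The One-Slot Problem}
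Let $G_i(s)=\int_0^sg_i$. For $\rho>0$, let
\begin{align*}
F_i(\rho)=\rho\,G_i(1/\rho)=\int_0^1g_i(s/\rho)\,ds,
\end{align*}
and let $F_i(0)\in[0,\infty]$ be its limit at zero. This is the mean penalty, in continuous time, of a user who is updated once every $N/\rho$ slots. The function $F_i$ is nonincreasing and has a locally Lipschitz derivative, with $F_i''(\rho)=g_i'(1/\rho)/\rho^3$ almost everywhere. Hence it is convex, and
\begin{align}\label{eq:F}
0\le F_i(\rho)\le\frac1{2\rho},\qquad |F_i(\rho)-F_i(\rho')|\le\frac12\Big|\frac1\rho-\frac1{\rho'}\Big|,\qquad 0\le F_i''(\rho)\le\rho^{-3}.
\end{align}
For a vector $\rho$, write $F(\rho)=\av{F_i(\rho_i)}$. Define
\begin{align}
\phi(y)&=\min_{x\in\cX}F(r(x,y)),\nonumber\\
V(\alpha)&=\max\big\{\theta_1\phi(y_1)+\theta_2\phi(y_2):\ \theta_1c(y_1)+\theta_2c(y_2)\le\alpha\big\}.\label{eq:V}
\end{align}
The maximum is over distributions $y_1,y_2$ on $\cB$ and $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2=1$. Taking $x=q$ gives $\phi\le1/(2\delta)$. If $g_i(s)=w_is$ and $d\equiv0$, the Cauchy--Schwarz inequality gives the square-root expression familiar from \cite{kadota},
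\begin{align}\label{eq:sqrt}
\phi(y)=\frac12\Big\langle\sqrt{w_i/p_i(y)}\Big\rangle^2,\qquad p_i(y)=\max_a\sum_by(b)f_i(a,b).
\end{align}

The following lemma lets us work with allocations that are spread over the users and leave some slack. For $0<\eps\le\min(\delta,1/4)$, let
\begin{align*}
\cX_\eps=\big\{x\ge\eps q:\ \ell_i^k(x)\le1/\eps\text{ for all $i$ and }\av{\ell_i^k(x)}\le1-\eps,\text{ for }k=0,1\big\}.
\end{align*}
Every $x\in\cX_\eps$ satisfies $\eps^2\le r_i(x,b)\le1/\eps$.

\begin{lemma}\label{lem:restrict}
For every $y$, we have $\phi(y)\le\min_{x\in\cX_\eps}F(r(x,y))\le\phi(y)+9\eps/\delta$.
\end{lemma}

\begin{proof}
The first inequality holds because $\cX_\eps\subseteq\cX$. Let $x$ attain $\phi(y)$. Call a user heavy if one of its two loads exceeds $1/\eps$. There are at most $2\eps N$ heavy users. Let $x'=q$ on the heavy users, and $x'=(1-4\eps)x+\eps q$ on the others. Each average load is at most $(1-4\eps)+\eps+2\eps$, so $x'\in\cX_\eps$.

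The heavy users contribute at most $\eps/\delta$ to $F(r(x',y))$. Any other user has $r_i(x',y)\ge(1-4\eps)r_i(x,y)+4\eps(\delta/4)$. By convexity and \eqref{eq:F}, $F_i(r_i(x',y))\le F_i(r_i(x,y))+8\eps/\delta$.
\end{proof}

By Lemma~\ref{lem:restrict}, $\phi$ is a uniform limit of continuous functions. Hence the planar set $\{(c(y),\phi(y))\}$ is compact and connected. By the Fenchel--Carath\'eodory theorem \cite{eggleston}, every point of its convex hull is a convex combination of two of its points. Therefore $V$ is the upper concave envelope of $\alpha\mapsto\max_{c(y)\le\alpha}\phi(y)$ on $[0,\infty)$, and it is nondecreasing.

Fix a supergradient $\lambda\ge0$ of $V$ at $\alpha$, and let $\psi(b)=V(\alpha)+\lambda(c(b)-\alpha)$, extended to distributions by averaging. Since $\phi(y)\le V(c(y))$, we have
\begin{align}\label{eq:psi}
\phi(y)\le\psi(y)\ \text{ for all $y$},\qquad\qquad \sum_{t=1}^T\psi(b(t))\le TV(\alpha)\ \text{ whenever the budget is met.}
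\end{align}

\section{An Adversary with Two Phases}
We first show that the adversary can force $V(\alpha)$ in every network, without observing anything. Within each phase, the proof uses the usual convexity argument for inter-delivery times \cite{kadota}.

\begin{theorem}\label{th:converse}
For every $N$, there are oblivious adversaries $\sigma_T^*$ such that $\liminf_{T\to\infty}\inf_\pi\Delta_T^{\pi,\sigma_T^*}\ge V(\alpha)$.
\end{theorem}

\begin{proof}
Consider a phase of $n$ consecutive slots in which the actions are i.i.d.\ with distribution $y$. Fix $\pi$, and let $x\in\cX$ be its expected allocation averaged over the phase. The number $m_i$ of deliveries to user $i$ in the phase has mean $nr_i(x,y)/N$.

These deliveries cut the phase into $m_i+1$ intervals, the last possibly empty. On an interval of length $h$, the penalty is at least $\sum_{j=1}^hg_i(j/N)\ge NG_i(h/N)$. Since $G_i$ is convex, the penalty of user $i$ in the phase is at least $nF_i(N(m_i+1)/n)$. Put $s=N/(n\delta)$. By Jensen's inequality, the expected penalty is at least $nF_i(r_i(x,y)+s\delta)$.

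Suppose that $s\le1/2$. The feasible allocation $x'=(1-2s)x+2sq$ has
\begin{align*}
r_i(x',y)\ge(1-2s)\big(r_i(x,y)+s\delta\big)+2s(\delta/2).
\end{align*}
Convexity gives $\phi(y)\le\av{F_i(r_i(x,y)+s\delta)}+2s/\delta$. Thus, the expected penalty of the phase, averaged over the users, is at least $n\phi(y)-2N/\delta^2$. For $n<2N/\delta$ this bound is negative, so it holds for all $n$.

Take a maximizer in \eqref{eq:V}. For $j=1,2$, run a phase of $\lfloor(1-T^{-1/4})\theta_jT\rfloor$ slots with distribution $y_j$, and use a zero-cost action afterwards. The payoff is at least $V(\alpha)-o(1)$, uniformly in $\pi$. By Hoeffding's inequality, the sequence exceeds the budget with probability $e^{-\Omega(\sqrt T)}$. In that event, $\sigma_T^*$ replaces it with a zero-cost sequence. The penalty in a slot is at most $T/N$, so this lowers the payoff by $o(1)$.
\end{proof}

\section{A Matching Scheduling Algorithm}
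In this section, $1/\eps$ is an integer and $\eps\le\min(\delta,\eps_0)$. Here $\eps_0$ is an absolute constant, small enough for the inequalities between explicit functions of $\eps$ used below. We set
\begin{align*}
L=\eps^{-10},\qquad K=\eps^{-4},\qquad W=\eps^{-2}N,\qquad P=\eps^{-6}N.
\end{align*}
Time is divided into \emph{blocks} of $L$ slots and, separately, into \emph{epochs} of $P$ slots. The last block and the last epoch may be shorter.

\subsection{The Algorithm}
The algorithm $\pi_\eps$ consists of two layers.

\emph{Rate layer.} Let $\rho$ be the average of the vectors $r(s)$ over the earlier slots $s$ of the current block. In the first slot of a block, let $\rho=(1,\dots,1)$. With a fixed rule for ties, choose
\begin{align}\label{eq:lp}
x(t)\in\mathop{\rm arg\,min}_{x\in\cX_\eps}\ \max_{b\in\cB}\ \big[\nabla F(\rho)\cdot r(x,b)-\lambda c(b)\big].
\end{align}
After the slot, set $r(t)=r(x(t),b(t))$. Given $\lambda$, problem \eqref{eq:lp} is a linear program. Note that $x(t)$ and $r(t)$ depend only on the actions of the adversary in the current block.

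\emph{Clock layer.} In the first slot $t_0$ of each epoch, draw independent uniform variables $U_i\in[0,1)$. During the epoch, the clock of user $i$ is
\begin{align*}
u_i(t)=U_i+\frac1N\sum_{s=t_0}^{t-1}r_i(s),
\end{align*}
and its \emph{level} in slot $t$ is $\lfloor u_i(t)\rfloor$. The user is \emph{due} if its level is positive and it has had no delivery in the earlier slots of this epoch with the same level. Let $\chi_i(t)$ be the indicator that user $i$ is due. The base station plays
\begin{align*}
z_{ia}(t)=K\chi_i(t)\,x_{ia}(t)
\end{align*}
as long as $z(t)\in\cX$. At the first slot with $z(t)\notin\cX$, we say that the epoch \emph{overflows}. The base station plays $q$ from that slot to the end of the epoch, and both layers keep updating their variables.

Before an overflow, a due user has a delivery in slot $t$ with probability $Kr_i(t)/N$, given the past and $b(t)$. It is therefore served soon after its level rises. The factor $K$ is affordable if the due users carry about a fraction $1/K$ of the load. Lemma~\ref{lem:overflow} shows that the adversary is unlikely to push this fraction much higher.

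\subsection{Analysis of the Algorithm}
In this subsection, $N\ge\eps^{-75}$ and $T\ge P$. The three lemmas do not use the budget constraint. Let $\bar r(t)$ be the average of $r(s)$ over the block that contains $t$.

\begin{lemma}\label{lem:rate}
On every sample path, $\sum_{t=1}^TF(\bar r(t))\le\sum_{t=1}^T\psi(b(t))+(9\eps/\delta+2\eps)T$.
\end{lemma}

\begin{proof}
Number the slots of a block $1,\dots,n$. Let $\rho_j$ be the average of $r(1),\dots,r(j)$, with $\rho_0=(1,\dots,1)$. Let
\begin{align*}
\Lambda_j(r)=F(\rho_{j-1})+\nabla F(\rho_{j-1})\cdot(r-\rho_{j-1}).
\end{align*}
By convexity, $\Lambda_j\le F$. The function $\Lambda_j(r(x,y))-\psi(y)$ is affine in each of $x$ and $y$. By \eqref{eq:lp}, the minimax theorem, Lemma~\ref{lem:restrict} and \eqref{eq:psi},
\begin{align*}
\Lambda_j(r(j))-\psi(b(j))\le\max_y\min_{x\in\cX_\eps}\big[\Lambda_j(r(x,y))-\psi(y)\big]\le9\eps/\delta.
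\end{align*}
We have $\rho_j-\rho_{j-1}=(r(j)-\rho_{j-1})/j$, and all rates lie in $[\eps^2,1/\eps]$. Taylor's formula and \eqref{eq:F} give
\begin{align*}
jF(\rho_j)\le(j-1)F(\rho_{j-1})+\Lambda_j(r(j))+\frac{\eps^{-8}}{2j}.
\end{align*}
Summing over $j$ and using $\eps^{-8}(1+\ln L)/2\le\eps L$, we obtain $nF(\rho_n)\le\sum_j\psi(b(j))+9\eps n/\delta+\eps L$. There are at most $2T/L$ blocks.
\end{proof}

A \emph{run} of user $i$ is a maximal interval of slots, within one epoch, on which its level is constant. The clock gains at least $1/W$ per slot, so a run has at most $W$ slots. Let $h_i(t)\ge1$ be the position of slot $t$ in its run. This is an idealized age. The next lemma bounds its penalty, however the rates vary in time.

\begin{lemma}\label{lem:clock}
On every sample path and for every $i$, $\sum_{t=1}^Tg_i(h_i(t)/N)\le\sum_{t=1}^TF_i(\bar r_i(t))+\eps T$.
\end{lemma}

\begin{proof}
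Let $J$ be a run of length $n\le W$. Since $g_i$ is $1$-Lipschitz,
\begin{align*}
\frac1n\sum_{t\in J}g_i(h_i(t)/N)\le F_i(N/n)+1/N.
\end{align*}
The level is constant on $J$, so $\sum_{t\in J}r_i(t)\le N+1/\eps$. At most two blocks meet $J$ without being contained in it. Hence $\sum_{t\in J}\bar r_i(t)\le N'$, where $N'=N+3L/\eps$. By Jensen's inequality and \eqref{eq:F},
\begin{align*}
\frac1n\sum_{t\in J}F_i(\bar r_i(t))\ge F_i(N'/n)\ge F_i(N/n)-\frac{W(N'-N)}{2N^2}=F_i(N/n)-\frac{3\eps^{-13}}{2N}.
\end{align*}
The two errors add up to at most $\eps$. Multiply by $n$ and sum over the runs.
\end{proof}

The following lemma is the central step, and it is the only one that depends on the size of $\cB$.

\begin{lemma}\label{lem:overflow}
Suppose that the adversary is oblivious, or that it is adaptive and $N\ge\eps^{-75}(1+\ln|\cB|)$. Then each epoch overflows with probability at most $\eps^7$.
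\end{lemma}

\begin{proof}
Condition on the history before the epoch and, for an oblivious adversary, on all its actions. The $U_i$ remain independent and uniform. Number the slots of the epoch from $1$, and put $\eta=\eps^6$.

\emph{Step 1: a short list of configurations.} We construct a list $\mathcal C$ of at most $2P\exp(\eps^{30}N)$ pairs $(\ell,\omega)$ of nonnegative vectors, with $\ell_i\le1/\eps$ and $\av{\ell_i}\le1-\eps$. The list does not depend on the $U_i$ or on the play in the epoch. On every sample path, for each slot $t$ and each $k\in\{0,1\}$, it contains a pair such that
\begin{align}\label{eq:cover}
\ell=\ell^k(x(t)),\qquad |u_i(t)-U_i-\omega_i|\le\eta\ \text{ for all but at most $\eps^7N$ users.}
\end{align}

For an oblivious adversary, $x(t)$ and $u(t)-U$ are deterministic, so $2P$ pairs suffice.

For an adaptive adversary, we use Maurey's sampling argument \cite{pisier}. The rate layer restarts in every block, so $(x(t),r(t))$ ranges over a fixed set of at most $\sum_{n=1}^L|\cB|^n\le(2|\cB|)^L$ values. For $t=1$, take $\omega=0$. For $t>1$, fix the sample path, draw $m=\eps^{-33}$ slots $s_1,\dots,s_m$ independently and uniformly from $\{1,\dots,t-1\}$, and let
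\begin{align*}
\omega=\frac{t-1}{Nm}\sum_{j=1}^mr(s_j).
\end{align*}
Then $\omega_i$ has mean $u_i(t)-U_i$ and variance at most $(P/N)^2\eps^{-2}/m=\eps^{19}$. By Chebyshev's inequality, it misses its mean by more than $\eta$ with probability at most $\eps^7$. Hence some choice of the $s_j$ satisfies \eqref{eq:cover}.

The resulting pair is determined by $t$, $k$, $x(t)$ and $r(s_1),\dots,r(s_m)$. Let $\mathcal C$ contain all pairs of this form. Then
\begin{align*}
|\mathcal C|\le2P(2|\cB|)^{L(m+1)}\le2P\exp\big(2\eps^{-43}(1+\ln|\cB|)\big)\le2P\exp(\eps^{30}N).
\end{align*}

\emph{Step 2: a supermartingale for each pair.} Fix $(\ell,\omega)\in\mathcal C$. Write $U_i+\omega_i=j_i+\xi_i$, where $j_i$ is an integer and $\xi_i\in[0,1)$. The $\xi_i$ are independent and uniform. Consider the slots $s<t$ in which user $i$ has level $j_i$. Let $S_i(t)$ be the sum of $r_i(s)/N$ over these slots. Let $I_i(t)$ be the indicator that $j_i\ge1$ and that user $i$ has no delivery in these slots. Define
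\begin{align*}
Y_i(t)=I_i(t)\,e^{-K(\xi_i-2\eta-S_i(t))^+},\qquad M(t)=K\big\langle\ell_i\big(Y_i(t)+\mathbf 1\{\xi_i\ge1-\eta\}\big)\big\rangle.
\end{align*}

The variable $M(1)$ is a sum of $N$ independent terms in $[0,2\eps^{-5}/N]$. Since $\E Y_i(1)\le2\eta+1/K$, its mean is at most $(1-\eps)(1+3K\eta)\le1-\eps+3\eps^2$. Hoeffding's inequality gives
\begin{align}\label{eq:hoeff}
\Prob\big(M(1)>1-\eps+4\eps^2\big)\le\exp(-\eps^{14}N/2).
\end{align}

Let $\tau$ be the slot of the overflow, or the last slot of the epoch if there is none. Consider a slot $t<\tau$, and condition on the past, on $U$ and on $b(t)$. The variable $Y_i$ can change only if $I_i(t)=1$ and user $i$ has level $j_i$. In that case the user is due. With probability $p=Kr_i(t)/N$ it has a delivery, and $Y_i$ becomes zero. Otherwise, $Y_i$ is multiplied by a factor between $1$ and $e^p$. Since $(1-p)e^p\le1$, the process $M(\min(t,\tau))$ is a supermartingale.

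The function $s\mapsto e^{-Ks^+}$ is $K$-Lipschitz, so $M$ rises by at most $K^2/(\eps N)=\eps^{-9}/N$ in a slot. There is at most one delivery per slot, so $M$ falls by at most $K/(\eps N)\le\eps^{-9}/N$. Azuma's inequality over at most $P$ steps gives
\begin{align}\label{eq:azuma}
\Prob\big(M(\tau)>M(1)+\eps^2\big)\le\exp\Big(-\frac{\eps^4}{2P\eps^{-18}N^{-2}}\Big)=\exp(-\eps^{28}N/2).
\end{align}
By \eqref{eq:hoeff}, \eqref{eq:azuma} and a union bound,
\begin{align}\label{eq:all}
M(\tau)\le1-\eps+5\eps^2\qquad\text{for all pairs in }\mathcal C,
\end{align}
except with probability at most $4P\exp(-\eps^{28}N/4)$. This is at most $\eps^7$, because $N\ge\eps^{-75}$.

\emph{Step 3: \eqref{eq:all} excludes an overflow.} Fix $k$, and take a pair that satisfies \eqref{eq:cover} at $t=\tau$. Consider a user who is due in slot $\tau$, is not an exception in \eqref{eq:cover}, and has $\xi_i<1-\eta$. We claim that $Y_i(\tau)=1$.

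We have $1\le u_i(\tau)<j_i+1$, so $j_i\ge1$. Either the user has not reached level $j_i$, or it is due at that level. In both cases $I_i(\tau)=1$. A clock gains at most $1/(\eps N)\le\eta$ per slot, so it enters level $j_i$ at a value of at most $j_i+\eta$. Hence
\begin{align*}
S_i(\tau)\ge u_i(\tau)-j_i-\eta\ge\xi_i-2\eta,
\end{align*}
where the first inequality is trivial if level $j_i$ has not been reached. This proves the claim.

Thus $\chi_i(\tau)\le Y_i(\tau)+\mathbf 1\{\xi_i\ge1-\eta\}$ for all users other than the exceptions. The exceptions contribute at most $K\eps^{-1}\eps^7=\eps^2$ to the average load. Therefore
\begin{align*}
\av{\ell_i^k(z(\tau))}=K\av{\ell_i\chi_i(\tau)}\le M(\tau)+\eps^2\le1-\eps+6\eps^2\le1.
\end{align*}
This holds for both values of $k$. So $z(\tau)\in\cX$, and the epoch does not overflow.
\end{proof}

The next theorem passes from the idealized age to the true age.

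\begin{theorem}\label{th:achieve}
Let $1/\eps$ be an integer, $\eps\le\min(\delta,\eps_0)$, $N\ge\eps^{-75}$ and $T\ge\eps^{-6}N$.
\begin{enumerate}
\item[(a)] $\Delta_T^{\pi_\eps,\sigma}\le V(\alpha)+15\eps/\delta$ for every $\sigma\in\Sigma_o$.
\item[(b)] If $N\ge\eps^{-75}(1+\ln|\cB|)$, the same bound holds for every $\sigma\in\Sigma_a$.
\item[(c)] Under the condition in (b), the guarantee in (b) is also achieved by an algorithm that depends only on $t$ and the current ages. This algorithm needs only acknowledgments.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a crude moment bound. Any $4W$ consecutive slots contain $2W$ consecutive slots $s,\dots,s+2W-1$ of one epoch. User $i$ starts a run of positive level in one of the slots $s+1,\dots,s+W$. From then on, it is due until its next delivery. In each such slot it has a delivery with conditional probability at least $1/W$. This is also true after an overflow, since $\delta/N\ge1/W$. Given any earlier history, the $4W$ slots therefore contain a delivery with probability at least $1-(1-1/W)^W\ge1/2$.

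It follows that $\Prob(v_i(t)>4Wj)\le2^{-j}$, and $\E v_i(t)^2\le16W^2\sum_{j\ge0}(2j+1)2^{-j}=96W^2$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{align}\label{eq:crude}
\E\big[g_i(v_i(t)/N)\mathbf 1_E\big]\le10\eps^{-2}\sqrt{\Prob(E)}.
\end{align}

Let $D=\lceil\eps N\rceil$. Call an epoch \emph{bad} for user $i$ if it overflows, or if some run of positive level starts at a slot $s$ such that the slots $s,\dots,s+D-1$ lie in the epoch and contain no delivery to user $i$. The level never exceeds $P/(\eps N)=\eps^{-7}$. Before an overflow, a due user has a delivery with probability at least $\eps^{-2}/N$ in each slot. By Lemma~\ref{lem:overflow}, the epoch is bad with probability at most $\eps^7+\eps^{-7}e^{-1/\eps}\le2\eps^7$.

Suppose that $t$ is not among the first $2W$ slots of its epoch. Then $t-D$ belongs to a run of positive level, which starts at $s=t-D-h_i(t-D)+1$. Unless the epoch is bad, user $i$ has a delivery in one of the slots $s,\dots,s+D-1$, all of which precede $t$. In that case $v_i(t)\le t-s\le h_i(t-D)+\eps N$. Using \eqref{eq:crude} on the bad event, we get
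\begin{align*}
\E g_i(v_i(t)/N)\le\E g_i(h_i(t-D)/N)+2\eps.
\end{align*}
There are at most $4WT/P=4\eps^4T$ other slots. By \eqref{eq:crude}, they contribute at most $40\eps^2T\le\eps T$ in total. We sum over $t$, average over $i$, and apply Lemmas~\ref{lem:clock} and~\ref{lem:rate}. This gives
\begin{align}\label{eq:priced}
\E\sum_{t=1}^T\big[\av{g_i(v_i(t)/N)}-\psi(b(t))\big]\le(9\eps/\delta+6\eps)T\le15\eps T/\delta.
\end{align}
Parts (a) and (b) follow from \eqref{eq:psi}.

For (c), note that \eqref{eq:priced} holds even for adaptive adversaries that ignore the budget. We use backward induction on the age vector, as is standard for stochastic games \cite{shapley}. Let $Q_{T+1}=0$ and
\begin{align*}
Q_t(v)=\av{g_i(v_i/N)}+\min_{x\in\cX}\max_{b\in\cB}\big[\E_{x,b}\,Q_{t+1}(v')-\psi(b)\big],
\end{align*}
where $v'$ is the age vector that follows $v$. The adversary that answers each allocation with a maximizing $b$ makes the left side of \eqref{eq:priced} at least $Q_1(1,\dots,1)$ for every algorithm. Applying this to $\pi_\eps$ gives $Q_1(1,\dots,1)\le15\eps T/\delta$. The algorithm that always plays a minimizing $x$ keeps the left side of \eqref{eq:priced} at most $Q_1(1,\dots,1)$ for every adversary, and it uses only $t$ and $v(t)$. Now apply \eqref{eq:psi}.
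\end{proof}

The algorithm in (c) is defined by a dynamic program of exponential size, whereas $\pi_\eps$ solves one linear program per slot once $\lambda$ is known.

\section{Value and Nash Equilibrium for Large Networks}
The two guarantees meet, which gives the main result.

\begin{theorem}\label{th:value}
Consider any sequence of networks with $N\to\infty$ that satisfy \eqref{eq:div} with a fixed $\delta>0$. The modes, actions, channels, costs, penalties and budget may all depend on $N$. Then
\begin{align*}
V(\alpha)\le\underline\Delta\le\overline\Delta_o\le V(\alpha)+o(1).
\end{align*}
If $\ln|\cB|=o(N)$, then also $\overline\Delta_a=V(\alpha)+o(1)$, even when the base station observes only acknowledgments.

Moreover, if $\eps$ and $N$ satisfy the conditions of Theorem~\ref{th:achieve}(a), then $(\pi_\eps,\sigma_T^*)$ is a $(16\eps/\delta)$-Nash equilibrium against $\Sigma_o$ for all large $T$. Under the condition of Theorem~\ref{th:achieve}(b), the same holds against $\Sigma_a$.
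\end{theorem}

\begin{proof}
Theorem~\ref{th:converse} gives $V(\alpha)\le\underline\Delta$. For the upper bounds, apply Theorem~\ref{th:achieve} with $1/\eps=\lfloor N^{1/75}\rfloor$ and with $1/\eps=\lfloor(N/(1+\ln|\cB|))^{1/75}\rfloor$, respectively.

For large $T$, every algorithm has payoff at least $V(\alpha)-\eps/\delta$ against $\sigma_T^*$. Every adversary in the relevant class has payoff at most $V(\alpha)+15\eps/\delta$ against $\pi_\eps$. The payoff of the pair lies between these two numbers, so no deviation gains more than their difference.
\end{proof}

For the unweighted average age, $V(\alpha)\ge1/2$. In that case the additive error $o(1)$ means an optimality ratio of $1+o(1)$.

\section{Adversaries with Exponentially Many Actions}
The next theorem shows that the condition $\ln|\cB|=o(N)$ cannot be weakened.

\begin{theorem}\label{th:sharp}
Let there be one mode, with $d\equiv0$, $c\equiv0$ and $g_i(s)=s$. In each slot, the adversary jams a set of $k=\gamma N$ users, where $1\le k\le N/2$. An update succeeds with probability $1/2$ for a jammed user and with probability $1$ otherwise. Then
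\begin{align*}
V(\alpha)=\tfrac12\big(1+(\sqrt2-1)\gamma\big)^2,\qquad \overline\Delta_a\ge\tfrac12+\tfrac35\gamma\ge V(\alpha)+\gamma/8.
\end{align*}
\end{theorem}

\begin{proof}
With one mode, \eqref{eq:sqrt} is convex in $y$, so it is largest at a pure action. This gives the formula for $V(\alpha)$. For $\gamma\le1/2$, it is at most $1/2+0.46\gamma$, which gives the last inequality.

Let the adversary jam the $k$ oldest users, with ties broken by index. A jammed user then stays jammed until its next delivery. In a slot $t\ge N$, a user of age at most $N-k$ has had a delivery in the last $N-k$ slots. There are at most $N-k$ such users, so every jammed user has age greater than $N-k$.

For each user, cut $\{1,\dots,T\}$ into cycles after each of its deliveries. The ages in a cycle of length $n$ are $1,\dots,n$, and the lengths of all cycles add up to $NT$. Mark a cycle if its user is jammed in one of its slots $t\ge N$. A marked cycle has at most $n-N+k$ such slots. Hence
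\begin{align}\label{eq:marked}
\sum_{\text{marked cycles}}(n-N+k)\ge k(T-N).
\end{align}

Let $C$ be the number of cycles, and $C'$ the number of marked cycles. Give weight $2$ to a delivery to a jammed user, and weight $1$ to any other delivery. The expected weight in a slot is at most $1$. Except for the last cycle of each user, every cycle ends with a delivery, which has weight $2$ if the cycle is marked. Thus $\E[C+C']\le T+2N$.

Put $\zeta=n/N-1$, so that $n^2/N^2=2n/N-1+\zeta^2$. For an unmarked cycle, use $\zeta^2\ge0$. For a marked cycle, use $\zeta^2\ge-1+\frac65(\zeta+\gamma)$. This holds because $1+\zeta^2-\frac65\zeta\ge\frac{16}{25}\ge\frac65\gamma$. With \eqref{eq:marked}, every algorithm satisfies
\begin{align*}
2T\Delta_T^{\pi,\sigma}\ge\E\sum_{\text{cycles}}\frac{n^2}{N^2}\ge2T-(T+2N)+\frac65\gamma(T-N).
\end{align*}
Let $T\to\infty$.
\end{proof}

In these networks, $\delta=1/2$ and $\ln|\cB|\le N\gamma\ln(e/\gamma)$. For any $\kappa>0$, a small fixed $\gamma$ therefore gives $|\cB|\le e^{\kappa N}$ and a gap that does not vanish. Together with Theorem~\ref{th:value}, this shows that, in this family, the gain from adaptivity tends to zero if and only if $k=o(N)$.

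For linear penalties, the gain is never more than a constant factor. The proof adds a minimax step to the drift argument for age-based max-weight policies in \cite{kadota,talak}.

\begin{theorem}\label{th:four}
Let $g_i(s)=w_is$. For every $N$ and every finite $\cB$, there is an algorithm $\pi$ that depends only on the current ages and satisfies $\Delta_T^{\pi,\sigma}\le4V(\alpha)$ for all $T$ and all $\sigma\in\Sigma_a$. Hence $V(\alpha)\le\overline\Delta_a\le4V(\alpha)$.
\end{theorem}

\begin{proof}
Fix the ages $v$. For $r>0$, we have $rv_i^2/(2N)+2N/r\ge2v_i$. Hence, for each $y$, the allocation that attains $\phi(y)$ satisfies $\av{w_ir_i(x,y)v_i^2}/(2N)+4N\psi(y)\ge2\av{w_iv_i}$. By the minimax theorem, a single $x\in\cX$ satisfies this inequality for all $y$. Let $\pi$ play it.

Under action $b$, the expected change of $\av{w_iv_i(v_i-1)}/2$ in one slot is
\begin{align*}
\av{w_iv_i}-\frac{\av{w_ir_i(x,b)v_i(v_i+1)}}{2N}\le4N\psi(b)-\av{w_iv_i}.
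\end{align*}
The quantity $\av{w_iv_i(v_i-1)}/2$ is nonnegative and starts at zero. Sum over $t$ and apply \eqref{eq:psi}.
\end{proof}

\section{Value for the Model with Sub-Carriers}
Finally, we evaluate the formula for the adversary of \cite{bu-game} and the user-dependent sub-carrier sets of \cite{bue}. User $i$ can be reached on a set $\mathcal S_i$ of at least two sub-carriers. In each slot, the adversary is silent at cost $0$ or blocks one sub-carrier at cost $1$. An update on a sub-carrier in $\mathcal S_i$ is delivered unless that sub-carrier is blocked. Let $d\equiv0$, $g_i(s)=w_is$ and $0<\alpha\le1$. Condition \eqref{eq:div} holds with $\delta=1/2$, and Theorem~\ref{th:value} covers adaptive adversaries whenever $\ln N_{sub}=o(N)$.

\begin{theorem}\label{th:sub}
In this model, let $\mu=\av{\sqrt{w_i}}$ and
\begin{align*}
\Gamma=\max_{J:\,|J|\ge2}\ \bigg(\sqrt{\frac{|J|}{|J|-1}}-1\bigg)\frac1N\sum_{i:\,\mathcal S_i\subseteq J}\sqrt{w_i},
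\end{align*}
where $J$ ranges over sets of sub-carriers. Then
\begin{align*}
V(\alpha)=\frac{1-\alpha}2\,\mu^2+\frac\alpha2\,(\mu+\Gamma)^2.
\end{align*}
The maximum in \eqref{eq:V} is attained by blocking a uniformly random sub-carrier of a maximizing set $J$ for a fraction $\alpha$ of the time, and staying silent otherwise.
\end{theorem}

\begin{proof}
Let $y_j$ be the probability of blocking sub-carrier $j$. Then $c(y)=\sum_jy_j$ and $p_i(y)=1-\min_{j\in\mathcal S_i}y_j$. Let $y^J$ be uniform on $J$. Decomposing $y$ along its upper level sets gives $y=\sum_J\theta_Jy^J$, with nested sets $J$, $\theta_J\ge0$ and $\sum_J\theta_J=c(y)$. Because the sets are nested,
\begin{align*}
p_i(y)=(1-c(y))\cdot1+\sum_J\theta_Jp_i(y^J).
\end{align*}
Here $p_i(y^J)=1-1/|J|$ if $\mathcal S_i\subseteq J$, and $p_i(y^J)=1$ otherwise. The expression \eqref{eq:sqrt} is convex in the vector $p$. Therefore
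\begin{align*}
\phi(y)\le(1-c(y))\,\frac{\mu^2}2+c(y)\,\frac{(\mu+\Gamma)^2}2.
\end{align*}
The right side is affine and nondecreasing in $c(y)$, which bounds $V(\alpha)$ from above. The two stated phases attain the bound.
\end{proof}

The coefficient in $\Gamma$ is about $1/(2|J|)$. The adversary thus looks for a group of sub-carriers on which the users who have no alternative are densest. When all users have unit weight and share all sub-carriers, $V(\alpha)=\frac12\big(1+\frac{\alpha}{N_{sub}-1}\big)$. The corresponding age $NV(\alpha)$ is half the age at the stationary equilibrium of \cite{bu-game}.

\end{document}
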